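# Security Games with Costly Resources: A Sharp Threshold for the Marginal Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender buys resources of several types and assigns them at random to schedules, so that every target is defended with a required probability. In general, the cheapest purchase is as hard to approximate as Set Cover. Call an instance *light* if the requirements of the targets in each schedule sum to at most 1; schedules of size $d$ with requirements at most $1/d$ are an example. We prove that on light instances a purchase suffices exactly when the linear program over marginal probabilities is feasible. On these instances, finding the cheapest purchase is therefore fixed-parameter tractable in the number of types, and a purchase within one resource per type of the optimal cost can be found in polynomial time. The constant 1 is sharp: at $1+\varepsilon$, deciding whether a purchase suffices is NP-hard, both for each fixed schedule size $d\ge2$ and, with unbounded schedule size, for a single type. The main tool is an extension of the Birkhoff–von Neumann theorem to bundles. Its proof is topological. It shows that the random assignment exists, but we construct that assignment in polynomial time only for a single type.

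## 1 Introduction

In the security games of Kiekintveld *et al.* [12], a defender assigns resources to *schedules*, each of which defends a set of targets. There are exponentially many assignments, so it is natural to optimize over the *marginal* probability that each resource serves each schedule. The difficulty is that these marginals may not come from any lottery over assignments in which the schedules avoid overlapping.

Korzhyk, Conitzer and Parr [13] showed that the Birkhoff–von Neumann theorem removes this difficulty when every schedule is a single target. They also showed that the game is NP-hard for schedules of size two and heterogeneous resources. Xu [21] showed that solving all games on a given system of schedules is as hard as the defender's best-response problem. A positive result for arbitrary schedules must therefore restrict the coverage that the defender seeks.

Bhattacharya, Conitzer and Munagala [5] made this coverage part of the input. Each target has a required probability of being defended, and the defender makes the cheapest deterministic purchase of resources that can meet all requirements. They gave a logarithmic approximation, observed that the problem contains Set Cover, and noted that the linear relaxation can be arbitrarily weak when requirements are small. They asked for settings with better guarantees, and about fixed-parameter tractability.

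A defender randomizes because her resources are scarce, so small requirements are a central case. We determine how small they must be for the marginals to describe the game exactly.

The closest earlier results concern independent transversals in graphs. Aharoni, Berger and Ziv [3] proved a weighted form of a theorem of Haxell [10]. It implies that marginals can be implemented if the total coverage of the targets in each schedule is at most $1/2$. Graf, Harris and Haxell [9] made this weighted theorem algorithmic for constants below $1/2$. Aharoni, Berger and Meshulam [2], following [4, 16], reached the constant 1 by a homological argument. However, they obtain only *one* assignment without overlaps, with no control over marginals. Weights have been an obstacle for such methods; see the discussion of the weighted Ryser conjecture in [1]. Nguyen, Peivandi and Vohra [18] implement marginals over bundles of size $d$, but may allocate up to $d-1$ extra copies of each item.

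**Our Results and Techniques.** Section 3 shows that marginals can be implemented exactly, with no overlaps, whenever the total coverage in each schedule is at most 1 (Corollary 1). For schedules of size one, this is the Birkhoff–von Neumann theorem. It follows from a theorem about arbitrary conflict graphs (Theorem 1). That theorem also improves the fractional strong coloring bound of [3] from twice the maximum degree to the largest Laplacian eigenvalue (Corollary 2).

Section 4 applies this to light instances. There, the optimal cost equals the value of a mixed integer program with one integer variable per type (Theorem 2). Hence the weakness of the relaxation comes only from the integrality of the purchase. We also obtain a sufficient condition for the marginal relaxation of a Stackelberg security game to be exact. Section 5 shows that the constant 1 cannot be increased, and that NP-hardness begins immediately above it (Theorem 3).

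To prove Theorem 1, we plan many days at once and put a price on each pair of a day and a resource. A convex *energy* penalizes plans that pay high prices or depart from the desired marginals. We show that cycles in the complex of plans can be filled using plans of low energy. This step extends Garland's method [8], as used in [2], to exponential weights in the spirit of Witten [20]. As in [4, 16], a fixed-point argument then produces the assignment. The new ingredient is an energy that varies slowly with the prices and obeys a maximum principle. This lets the fixed-point argument keep track of the marginals.

*Remark.* With several types, our algorithms return the purchase and the marginals. The lottery can be recovered by a linear program over all assignments, but we do not know how to find it in polynomial time throughout the light range.

## 2 Notations and Preliminaries

We use the notation of [5]. The sets of targets, schedules and types are $\mathcal T$, $\mathcal S$ and $\Theta$. A resource of type $\theta$ costs $c(\theta)\ge0$ and may be assigned to at most one schedule in $S(\theta)\subseteq\mathcal S$. Schedule $s$ defends the targets in $T(s)$, and target $t$ has a requirement $q_t\in[0,1]$. All input numbers are rational.

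A *purchase* consists of $n_\theta\in\mathbb N$ resources of each type $\theta$. It *suffices* if some lottery over assignments of these resources defends each $t$ with probability at least $q_t$. We assume that some purchase suffices, and write OPT for the least cost of one that does.

The *marginal program* of a purchase is

$$\sum_{s\in S(\theta)}w(\theta,s)\le n_\theta\quad\forall\theta,\qquad\quad \sum_{\theta}\ \sum_{s\in S(\theta):\,t\in T(s)}w(\theta,s)\ge q_t\quad\forall t,\qquad\quad w\ge0. \tag{1}$$

Given a lottery, let $w(\theta,s)$ be the expected number of resources of type $\theta$ assigned to $s$. The union bound gives the following fact.

**Fact 1.** *If a purchase suffices, then (1) is feasible.*

The converse is false. Arrange four targets in a $2\times2$ grid. Let one resource defend either row, and another either column. Giving every schedule weight $1/2$ satisfies (1) with all $q_t=1$. But a row and a column always meet, so some target is defended with probability at most $3/4$.

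**Definition 1.** *An instance is* light *if $\sum_{t\in T(s)}q_t\le1$ for every schedule $s$.*

## 3 Rounding Theorem

Let $G$ be a graph whose vertex set $V$ is partitioned into $V_1,\dots,V_m$. We think of $V_i$ as the options of resource $i$, and of edges as conflicts. A *roster* is an independent set with at most one vertex in each $V_i$. We write $y(V_i)=\sum_{e\in V_i}y_e$.

**Theorem 1.** *Let $y\in\mathbb R^V_{\ge0}$ satisfy $y(V_i)\le1$ for all $i$. Suppose there is a symmetric positive semidefinite matrix $K$ with nonnegative entries such that $K_{ef}\ge1$ for every edge $ef$, and $(Ky)_e\le1$ whenever $y_e>0$. Then some lottery over rosters contains each $e$ with probability exactly $y_e$.*

Such matrices are the vector representations of [2]. Two choices of $K$ are of particular interest.

**Corollary 1.** *Let each $e\in V$ carry a finite bundle $T(e)$. Let $y\ge0$ satisfy $y(V_i)\le1$ for all $i$, and put $\mathrm{load}(t)=\sum_{e:\,t\in T(e)}y_e$. Suppose that $\sum_{t\in T(e)}\mathrm{load}(t)\le1$ whenever $y_e>0$. Then $y$ is the vector of marginals of a lottery that always selects at most one option from each $V_i$, with pairwise disjoint bundles.*

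*Proof.* Join two options if their bundles meet, and take the Gram matrix $K_{ef}=|T(e)\cap T(f)|$. □

**Corollary 2.** *Let $\lambda>0$ be at least the largest eigenvalue of the Laplacian $L_G$. If $|V_i|\le\lambda$ for all $i$, then some lottery over rosters contains every vertex with probability $1/\lambda$.*

*Proof.* Take $K=\lambda I-L_G$ and $y\equiv1/\lambda$. □

The rest of this section proves Theorem 1.

### 3.1 Days and Prices

We first normalize. Discard the vertices with $y_e=0$, fix $\varepsilon\in(0,1/3)$, and replace $y$ by $(1-3\varepsilon)y$. Add to each $V_i$ an isolated vertex, with a zero row and column in $K$, whose weight brings $y(V_i)$ up to 1. Then raise each diagonal entry $K_{ee}$ until $(Ky)_e=\kappa:=1-2\varepsilon$. Each diagonal entry rises by at least $\varepsilon$, so now

$$y>0,\qquad y(V_i)=1,\qquad Ky=\kappa\mathbf 1,\qquad K\succeq\varepsilon I. \tag{2}$$

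The convex hull of the rosters is closed. It is therefore enough to show that $y$ lies in this hull under (2): we can then delete the added vertices and let $\varepsilon\to0$.

Consider $N$ *days*, where $N$ is large. All asymptotic notation refers to $N\to\infty$ with the data in (2) fixed, and is uniform in everything else. Put

$$n=Nm,\qquad \beta=\ln^2N,\qquad M=\lceil\ln^5N\rceil .$$

An *element* is a pair $v=(j,e)\in[N]\times V$, and has weight $y_v=y_e$. The weights of all elements sum to $n$. If $e\in V_i$, the *slot* of $v$ is $(j,i)$. There are $n$ slots.

A *plan* is a set $\sigma$ of elements such that $\sigma_j=\{e:(j,e)\in\sigma\}$ is independent in $G$ for every day $j$. A plan may use a slot several times. The plans form a simplicial complex.

Let $\Delta$ be the simplex of nonnegative *price vectors* $p$, indexed by slots, whose coordinates sum to $\varepsilon n$. For $p\in\Delta$, let $\pi(j,i)=\min\{p(j,i),1\}$. The next lemma provides a way of averaging over days that have similar prices.

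**Lemma 1.** *Every $p\in\Delta$ can be given a symmetric $N\times N$ matrix $Q=Q(p)$ with the following properties.*

1. *$Q$ is positive semidefinite and doubly stochastic, with entries at most $4/M$.*
2. *If $b\in\mathbb R^N$ and $g=Qb$, then $\sum_je^{-\beta g_j}b_j\le\sum_je^{-\beta g_j}g_j$.*
3. *$\|Q\pi(\cdot,i)-\pi(\cdot,i)\|_1=o(N)$ for every $i$.*
4. *The entries of $Q(p)-Q(p')$ have absolute value at most $N^3\|p-p'\|_\infty$.*

*Proof.* For each point $\alpha$ of the grid $\{0,M^{-2},2M^{-2},\dots,1\}^m$, define

$$\phi_{j\alpha}=\prod_{i=1}^m\max\{0,\ 1-M^2|\pi(j,i)-\alpha_i|\},\qquad z_\alpha=\sum_j\phi_{j\alpha}.$$

Then $\sum_\alpha\phi_{j\alpha}=1$ for each $j$, and $\sum_\alpha z_\alpha=N$. Put

$$P^0_{jl}=\sum_\alpha\frac{\phi_{j\alpha}\phi_{l\alpha}}{M+z_\alpha},\qquad \ell_j=1-\sum_lP^0_{jl}=\sum_\alpha\frac{M\phi_{j\alpha}}{M+z_\alpha},\qquad \ell_*=\sum_j\ell_j=\sum_\alpha\frac{Mz_\alpha}{M+z_\alpha}.$$

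Since $z_\alpha\le N$ and $M\le N$, we have $M/2\le\ell_*\le M(M^2+1)^m$. The matrix $P$ with entries $P_{jl}=P^0_{jl}+\ell_j\ell_l/\ell_*$ is symmetric and doubly stochastic, and its entries are at most $3/M$. Define

$$Q=\bigl(I+M(I-P)\bigr)^{-1}=\frac1{M+1}\sum_{r\ge0}\Bigl(\frac M{M+1}\Bigr)^rP^r .$$

Property 1 holds because $I-P\succeq0$ and, for $r\ge1$, the entries of $P^r$ are at most $3/M$.

For property 2, note that $b-g=M(I-P)g$. Hence

$$\sum_je^{-\beta g_j}(b_j-g_j)=\frac M2\sum_{j,l}P_{jl}\bigl(e^{-\beta g_j}-e^{-\beta g_l}\bigr)(g_j-g_l)\le0 .$$

For property 3, observe that $P^0_{jl}>0$ implies $|\pi(j,i)-\pi(l,i)|\le2/M^2$. Thus $\|(I-P)\pi(\cdot,i)\|_1\le2N/M^2+\ell_*$. Since $I-Q=MQ(I-P)$, the norm in question is at most $2N/M+M\ell_*=o(N)$.

For property 4, let $\delta=\|p-p'\|_\infty$. Each $\phi_{j\alpha}$ changes by at most $mM^2\delta$. The grid has polylogarithmically many points, and all denominators are at least 1. So each entry of $P$ changes by at most $N^2(\ln N)^{O(1)}\delta$. Finally, $Q-Q'=MQ(P-P')Q'$, where $Q$ and $Q'$ are doubly stochastic. □

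### 3.2 The Energy of a Plan

Fix $p\in\Delta$. For elements $u=(l,f)$ and $v=(j,e)$ with $e\in V_i$, define

$$\widehat K_{uv}=\mathbf 1[l=j]\,K_{fe},\qquad J_{uv}=Q_{lj}K_{fe},\qquad \pi_v=\pi(j,i),\qquad \bar\pi_v=\bigl(Q\pi(\cdot,i)\bigr)_j .$$

Both $\widehat K=I\otimes K$ and $J=Q\otimes K$ are positive semidefinite, with nonnegative entries and column sums $O(1)$. The entries of $J$ are $O(1/M)$.

**Definition 2.** *The* energy *and the* weight *of a plan $\sigma$ are*

$$H_p(\sigma)=\sum_{\{u,v\}\subseteq\sigma,\ u\ne v}J_{uv}+\sum_{v\in\sigma}\bar\pi_v,\qquad\quad \rho_p(\sigma)=e^{-\beta H_p(\sigma)}\prod_{v\in\sigma}y_v .$$

For every element $v$, whether or not it can be added to $\sigma$, put

$$b_v(\sigma)=\pi_v+\sum_{u\in\sigma}\widehat K_{uv},\qquad g_v(\sigma)=\bar\pi_v+\sum_{u\in\sigma}J_{uv},\qquad \mu_v(\sigma)=y_ve^{-\beta g_v(\sigma)}.$$

The quantity $b_v$ measures how much $v$ is blocked, and $g_v$ is its average over similar days. If $v\notin\sigma$ and $\sigma+v$ is a plan, then $\rho_p(\sigma+v)=\mu_v(\sigma)\rho_p(\sigma)$. Finally, let $\gamma_k=\varepsilon+\kappa k/n$. Note that $\gamma_k\le1-\varepsilon$ for $k\le n$.

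**Lemma 2.** *Let $\sigma$ be a plan with $k\le n$ elements, and let $Z=\sum_v\mu_v(\sigma)$. Then*

$$Z\ge ne^{-\beta\gamma_k}\qquad\text{and}\qquad\sum_v\mu_v(\sigma)\bigl(1-b_v(\sigma)\bigr)\ge\varepsilon Z .$$

*Proof.* For each fixed $e$, the vector $(g_{(j,e)})_j$ equals $Q$ times the vector $(b_{(j,e)})_j$. Since $Q$ is doubly stochastic, (2) gives

$$\frac1n\sum_vy_vg_v=\frac1n\sum_vy_vb_v=\frac1n\Bigl(\sum_{j,i}\pi(j,i)+\kappa k\Bigr)\le\gamma_k .$$

Jensen's inequality now gives the first claim.

By Lemma 1(2), applied to each $e$, we have $\sum_v\mu_vb_v\le\sum_v\mu_vg_v$. The factor $e^{-\beta g_v}$ decreases with $g_v$. So by Chebyshev's sum inequality, the $\mu$-weighted mean of $g$ is at most its $y$-weighted mean. Hence $\sum_v\mu_vb_v\le\gamma_kZ\le(1-\varepsilon)Z$. □

### 3.3 Filling Cycles

We use real simplicial chains, augmented by the empty face, and we index them by the *number of elements* in a face. Thus $\partial v=\emptyset$ for a single element $v$, and $\partial\emptyset=0$. For a chain $\chi$, define

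$$\|\chi\|_p^2=\sum_\sigma\chi(\sigma)^2/\rho_p(\sigma).$$

A chain of small norm has only tiny coefficients on plans of high energy.

**Lemma 3.** *Let $X$ be a set of slots on which $\pi=1$, and let $\mathcal C_X$ be the complex of plans that use no slot of $X$. Let $0\le k<n$. Every cycle $\zeta$ on $k$-element faces of $\mathcal C_X$ is the boundary of a chain $\chi'$ in $\mathcal C_X$ with $\|\chi'\|_p^2\le e^{\beta\gamma_k}\|\zeta\|_p^2$.*

*Proof.* We drop the subscript $p$. Let $\partial^*$ be the adjoint of $\partial$ on $\mathcal C_X$ for this norm. We will show that every chain $\chi$ on $k$-element faces satisfies

$$\|\partial\chi\|^2+\|\partial^*\chi\|^2\ge e^{-\beta\gamma_k}\|\chi\|^2 . \tag{3}$$

This is enough. By (3), the self-adjoint operator $\partial\partial^*$ on the space of cycles has all eigenvalues at least $e^{-\beta\gamma_k}$. So $\zeta=\partial\partial^*\chi$ for some cycle $\chi$. The chain $\chi'=\partial^*\chi$ then satisfies $\|\chi'\|^2=\langle\chi,\zeta\rangle\le e^{\beta\gamma_k}\|\zeta\|^2$.

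To prove (3), use the orthonormal coordinates $\psi(\sigma)=\chi(\sigma)/\sqrt{\rho(\sigma)}$, which are alternating in the order of $\sigma$. Let $A(\sigma)$ be the set of elements $v\notin\sigma$ with $\sigma+v\in\mathcal C_X$. Let $B_{uv}=1$ if $u=v$, or if $u$ and $v$ are adjacent vertices on the same day. Otherwise let $B_{uv}=0$. For a face $\eta$ with $k-1$ elements and $u\in A(\eta)$, write $\xi_u=\sqrt{\mu_u(\eta)}\,\psi(u\eta)$.

We have $\|\partial\chi\|^2=\sum_\eta\bigl(\sum_{u\in A(\eta)}\xi_u\bigr)^2$. The coordinate of $\partial^*\chi$ at a face $\omega=(u_0,\dots,u_k)$ is

$$\sum_{r=0}^k(-1)^r\sqrt{\mu_{u_r}(\omega-u_r)}\ \psi(\omega-u_r).$$

When this is squared, an ordered pair $u\ne v$ in $\omega$, with $\eta=\omega-u-v$, contributes

$$-\sqrt{\mu_u(\eta+v)\,\mu_v(\eta+u)}\ \psi(u\eta)\psi(v\eta)=-e^{-\beta J_{uv}}\xi_u\xi_v .$$

For $u,v\in A(\eta)$, such a face $\omega$ exists exactly when $B_{uv}=0$. Therefore the left side of (3) equals

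$$\sum_\sigma\psi(\sigma)^2\sum_{v\in A(\sigma)}\mu_v(\sigma)\ +\ \sum_\eta\sum_{u,v\in A(\eta)}W_{uv}\,\xi_u\xi_v, \tag{4}$$

where $W_{uv}=B_{uv}+(1-B_{uv})(1-e^{-\beta J_{uv}})$. The second sum is empty if $k=0$.

Write $W=\widehat K+\beta J-R$. Then $R=\widehat K-B+E$, where

$$0\le E_{uv}\le\beta J_{uv}B_{uv}+\beta^2J_{uv}^2 .$$

The column sums of $E$ are $O(\beta^2/M)=o(1)$. The off-diagonal entries of $R$ are nonnegative, because $K_{ef}\ge1$ on edges.

We have $\widehat K+\beta J\succeq0$. We also have

$$\xi_u\xi_v\le\tfrac12\bigl(\mu_v(\eta)\psi(u\eta)^2+\mu_u(\eta)\psi(v\eta)^2\bigr),$$

with equality when $u=v$. It follows that

$$\sum_{u,v\in A(\eta)}W_{uv}\xi_u\xi_v\ \ge\ -\sum_{u,v\in A(\eta)}R_{uv}\xi_u\xi_v\ \ge\ -\sum_{u\in A(\eta)}\psi(u\eta)^2\sum_{v}R_{uv}\,\mu_v(\eta).$$

The last sum ranges over all elements $v$; this adds only nonnegative terms to it.

Now group the terms by $\sigma=\eta+u$. We have $\mu_v(\sigma-u)=e^{\beta J_{uv}}\mu_v(\sigma)=(1+o(1))\mu_v(\sigma)$, and the absolute column sums of $R$ are $O(1)$. So (4) is at least

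$$\sum_\sigma\psi(\sigma)^2\sum_v\mu_v(\sigma)\Bigl(\mathbf 1[v\in A(\sigma)]-\sum_{u\in\sigma}(\widehat K_{uv}-B_{uv})-o(1)\Bigr).$$

If $v\notin A(\sigma)$, then either $\pi_v=1$ or $B_{uv}=1$ for some $u\in\sigma$. Hence $\mathbf 1[v\in A(\sigma)]\ge1-\pi_v-\sum_{u\in\sigma}B_{uv}$, and the expression in parentheses is at least $1-b_v(\sigma)-o(1)$. By Lemma 2, the coefficient of $\psi(\sigma)^2$ is at least $(\varepsilon-o(1))\,ne^{-\beta\gamma_k}\ge e^{-\beta\gamma_k}$. This proves (3). □

### 3.4 A Plan That Pays Every Price

We now find prices, and a plan of low energy that uses each slot of positive price exactly once.

**Lemma 4.** *There are $p\in\Delta$ and a plan $\sigma$, with $k$ elements in distinct slots, such that*

$$H_p(\sigma)\le\varepsilon k+\frac{\kappa k^2}{2n}+o(N)\qquad\text{and}\qquad\sum_{v\in\sigma}\pi_v\ge\varepsilon n-o(N).$$

*Proof.* Triangulate $\Delta$ by the edgewise subdivision [7] of order $nN^6$. This has $e^{O(N\ln N)}$ simplices, each of $\ell_\infty$-diameter at most $N^{-6}$. For a simplex $\tau$ of the triangulation, let $p_\tau$ be its barycenter. Let $X_\tau$ be the set of slots whose price is at least 1 everywhere on $\tau$.

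Suppose that $\tau'$ is a nonempty face of $\tau$. Then $X_{\tau'}\supseteq X_\tau$, so $\mathcal C_{X_{\tau'}}\subseteq\mathcal C_{X_\tau}$. Every plan has $O(N)$ elements, so by Lemma 1(4) its energies at $p_\tau$ and $p_{\tau'}$ differ by $O(1/N)$. Hence $\|\cdot\|_{p_\tau}\le2\|\cdot\|_{p_{\tau'}}$.

We define a chain map $F$ from the triangulation to the complex of plans, such that $F(\tau)$ lies in $\mathcal C_{X_\tau}$. Start with $F(\emptyset)=\emptyset$, which has norm 1. Once $F$ is defined on the proper faces of $\tau$, the chain $F(\partial\tau)$ is a cycle in $\mathcal C_{X_\tau}$. Let $F(\tau)$ be its filling from Lemma 3, at the prices $p_\tau$. By induction, if $\tau$ has $k$ vertices, then

$$\|F(\tau)\|_{p_\tau}^2\le(2n)^{2k}\exp\Bigl(\beta\sum_{r=0}^{k-1}\gamma_r\Bigr)\le\exp\Bigl(\beta\Bigl(\varepsilon k+\frac{\kappa k^2}{2n}\Bigr)+O(N\ln N)\Bigr). \tag{5}$$

Identify the vertices of $\Delta$ with the slots. Sending each element to its slot is a simplicial map from the complex of plans to $\Delta$. Compose the subdivision chain map, the map $F$, and the chain map induced by this simplicial map. The result is an augmentation-preserving chain map $\Phi$ from the simplicial chain complex of $\Delta$ to itself.

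The Hopf trace formula [17, §22] says that the alternating sum of the traces of a chain map equals the alternating sum of its traces on homology. A simplex is acyclic, so for $\Phi$ this sum is 1. Hence some nonempty set $L$ of slots, viewed as a face of $\Delta$, has coefficient at least $2^{-n}$ in absolute value in $\Phi(L)$.

Put $k=|L|$. This coefficient is a signed sum of numbers $F(\tau)(\sigma)$. Here $\tau$ is a $k$-vertex simplex inside the face $L$, and $\sigma$ is a plan that uses each slot of $L$ exactly once and no other slot. There are $e^{O(N\ln N)}$ such pairs, so one of them satisfies $|F(\tau)(\sigma)|\ge e^{-O(N\ln N)}$. Let $p=p_\tau$. Since all $y_v\le1$,

$$e^{\beta H_p(\sigma)}\le\frac1{\rho_p(\sigma)}\le\frac{\|F(\tau)\|_p^2}{F(\tau)(\sigma)^2}.$$

The first claim now follows from (5), because $N\ln N/\beta=o(N)$.

Prices outside $L$ vanish on $\tau$, so $X_\tau\subseteq L$. But $\sigma$ uses every slot of $L$ and no slot of $X_\tau$. Hence $X_\tau=\emptyset$, and every coordinate of $p$ is less than $1+N^{-6}$. Thus $\sum_{v\in\sigma}\pi_v\ge\varepsilon n-nN^{-6}$. □

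*Proof of Theorem 1.* Take $p$ and $\sigma$ from Lemma 4. The elements of $\sigma$ lie in distinct slots, so every $\sigma_j$ is a roster. Let $x=\frac1N\sum_j\mathbf 1_{\sigma_j}$ and $a=k/n\le1$. The coordinates of $x$ sum to $am$. By (2),

$$x^\top Kx=(x-ay)^\top K(x-ay)+\kappa a^2m\ \ge\ \varepsilon\|x-ay\|_2^2+\kappa a^2m .$$

Since $Q\succeq0$ and $Q\mathbf 1=\mathbf 1$, we have $Q\succeq\frac1N\mathbf 1\mathbf 1^\top$. Therefore $\mathbf 1_\sigma^\top J\mathbf 1_\sigma\ge Nx^\top Kx$. The diagonal of $J$ contributes only $O(N/M)$ to the left side. Also, Lemma 1(3) and Lemma 4 give $\sum_{v\in\sigma}\bar\pi_v\ge\varepsilon n-o(N)$. Together these yield

$$H_p(\sigma)\ge\frac{\varepsilon N}2\|x-ay\|_2^2+\frac{\kappa k^2}{2n}+\varepsilon n-o(N).$$

Comparing with the upper bound in Lemma 4, and dividing by $\varepsilon N$, we obtain

$$\tfrac12\|x-ay\|_2^2+m(1-a)=o(1).$$

Thus $a\to1$ and $x\to y$ as $N\to\infty$. Each $x$ is an average of rosters, so $y$ lies in their convex hull. □

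## 4 Light Instances

A solution of (1) may cover some targets far more than required. To apply Corollary 1, we let each resource take responsibility for only part of its schedule.

**Lemma 5.** *In a light instance, a purchase suffices if and only if (1) is feasible.*

*Proof.* One direction is Fact 1. For the other, let $w$ satisfy (1), and let $h_t\ge q_t$ be the left side of the constraint for target $t$. For $U$ uniform in $[0,1]$, define the random set

$$C_s=\{t\in T(s):\ Uh_t<q_t\}.$$

It takes at most $|T(s)|+1$ values.

Create one part $V_r$ for each purchased resource $r$. If $r$ has type $\theta$, its options are the triples $(r,s,C)$, where $s\in S(\theta)$ and $C$ is a value of $C_s$. Give this option the bundle $C$ and the weight $w(\theta,s)\Pr[C_s=C]/n_\theta$. Each part has total weight at most 1, and each target $t$ has load exactly $q_t$. Since the instance is light, Corollary 1 applies.

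Whenever the lottery selects $(r,s,C)$, assign $r$ to $s$. The selected bundles are disjoint, so $t$ lies in one of them with probability exactly $q_t$. In that event $t$ is defended. □

**Theorem 2.** *The following hold for light instances.*

1. *Whether a given purchase suffices can be decided in polynomial time.*
2. *An optimal purchase can be found in time $f(|\Theta|)$ times a polynomial in the input size, for a computable function $f$.*
3. *A sufficient purchase of cost at most $\mathrm{OPT}+\sum_\theta c(\theta)$ can be found in polynomial time.*
4. *If there is one type, an optimal purchase and a lottery meeting the requirements can both be found in polynomial time.*

*Proof.* Part 1 follows from Lemma 5. The same lemma shows that OPT is the minimum of $\sum_\theta c(\theta)n_\theta$ subject to (1) and $n_\theta\in\mathbb N$. This mixed integer program has $|\Theta|$ integer variables, so Lenstra's algorithm [14] gives part 2. For part 3, solve its linear relaxation and round every $n_\theta$ up.

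With one type, this rounding gives an optimal number $k$ of resources. To find the lottery, consider the options $e=(s,C)$ with $C\neq\emptyset$, with weights $y_e=w(\theta,s)\Pr[C_s=C]$. These weights sum to at most $k$.

Given values $\nu_e\ge0$, scan the options in decreasing order of value. Accept an option if its bundle misses all those already accepted, and stop after $k$ acceptances. The options that meet any one accepted bundle have total weight at most 1. So for every $z>0$, the number of accepted options of value at least $z$ is at least $\sum_{e:\,\nu_e\ge z}y_e$. Integrating over $z$ shows that the accepted set has value at least $\nu\cdot y$.

Given such a procedure for all $\nu\ge0$, the ellipsoid method finds in polynomial time a lottery over feasible sets with marginals at least $y$ [6]. This lottery meets the requirements. □

Part 2 needs the parameter, and part 3 needs an error term. Indeed, take an instance of Set Cover. Make each element a target with its own singleton schedule and requirement $1/|\mathcal T|$, and make each set a type of unit cost. This instance is light, and a purchase suffices exactly when its types form a cover.

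The rounding theorem also applies to Stackelberg games with fixed resources, where utilities depend only on the coverage probabilities. The *marginal relaxation* of such a game optimizes the defender's utility over vectors $w\ge0$ that satisfy the first constraint of (1), treating $h_t$ as the coverage of $t$. It can be solved with one linear program for each target that the attacker might choose [13].

**Corollary 3.** *Suppose that every subset of a schedule available to a type is also available to that type. If an optimal solution of the marginal relaxation satisfies $\sum_{t\in T(s)}h_t\le1$ for every schedule $s$ that it uses, then $h$ is the coverage vector of an optimal commitment.*

*Proof.* In any assignment, we can shrink the schedules until they are disjoint without changing the set of defended targets. So the relaxation contains every achievable coverage vector. Conversely, apply Corollary 1 to the options $(r,s)$, with bundles $T(s)$ and weights $w(\theta,s)/n_\theta$. The resulting lottery has coverage exactly $h$. □

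## 5 Instances Above the Threshold

We now show that the constant in Definition 1 is best possible. The first reduction links together grids like the one in Section 2. Their conflict graphs are complete bipartite, as in the extremal examples of Szabó and Tardos [19].

**Theorem 3.** *Fix $\varepsilon\in(0,1]$. Deciding whether a given purchase suffices is NP-hard in each of the following cases, even when (1) is feasible.*

1. *All schedules have size $d$ and all requirements are at most $(1+\varepsilon)/d$, for any fixed $d\ge2$.*
2. *There is one type, and $\sum_{t\in T(s)}q_t\le1+\varepsilon$ for every schedule $s$.*

*Proof.* We may assume that $\varepsilon$ is rational. In both reductions we specify a solution $w$ of the first constraint of (1). We then set $q_t$ equal to the total weight of the schedules that contain $t$, so (1) is feasible.

*Part 1.* We reduce from 3-Dimensional Matching [11], with triples $\mathcal M\subseteq X\times Y\times Z$ and $|X|=|Y|=|Z|$. Let $r=\lceil2/\varepsilon\rceil$ and $\delta=1/(rd(|\mathcal M|+1))$. Create $r|X|$ disjoint $d\times d$ grids of targets, numbered cyclically, and allot $r$ of them to each $x\in X$. The members of $Y\cup Z$ are also targets. The purchase has one resource of each of the following types.

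- *Guard $j$* may take any column of grid $j$, each with weight $(1-\delta)/d$. It may also take the first row of grid $j+1$, with weight $\delta$.
- *Resource $x\in X$* has one schedule of weight $\delta$ for each triple $(x,y,z)\in\mathcal M$, consisting of $y$, $z$ and $d-2$ fresh targets. The rest of its unit weight is divided equally among the $rd$ columns of its own grids.

A grid target has requirement at most $1/d+1/(rd)+\delta\le(1+\varepsilon)/d$. Every other target has requirement at most $\delta|\mathcal M|\le1/d$.

Suppose there is a perfect matching. With probability $\delta$, let all guards take their rows and let all $x\in X$ take their matching triples. For each triple outside the matching, reserve a further disjoint event of probability $\delta$, in which its owner takes that triple. Outside the first event, every guard takes a uniformly random column. Each $x$ without a triple then picks one of its grids uniformly, and takes a uniformly random column that the guard of that grid left free. The chosen schedules are always disjoint, and each option has probability equal to its weight. So all requirements are met.

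Conversely, suppose that a lottery meets the requirements. They sum to $d$ times the number of resources. So every assignment in the support gives all resources pairwise disjoint schedules, and each $t$ is defended with probability exactly $q_t$.

Within a column, the top target has a larger requirement than the others. Hence some assignment in the support uses a row, say that of grid $j$. This row meets every column of grid $j$, so guard $j$ must take the row of grid $j+1$. Continuing around the cycle, a row is used in every grid. Then every $x\in X$ takes a triple, and these triples form a perfect matching.

*Part 2.* Given a graph $\Gamma$ on $\nu$ vertices and a rational $\lambda\in[1,\nu]$, it is NP-hard to decide whether the fractional chromatic number of $\Gamma$ is at most $\lambda$ [15]. Put $D=\lceil2(\nu+1)/\varepsilon\rceil$ and $\delta=\varepsilon/(2(D+2\nu))$. The purchase has $k=\nu+1$ resources. The schedules are:

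- $s_v$ for each vertex $v$, with weight $\delta$;
- $z_1,\dots,z_D$, each with weight $(1-\lambda\delta)/D$;
- $2k$ dummy schedules of equal weight, chosen to make the total weight $k$.

Every schedule has one private target. In addition, there is one target shared by $s_u$ and $s_v$ for each edge $uv$, one shared by each pair $s_v,z_i$, and one shared by all the $z_i$. The requirements in $s_v$ sum to at most $1+(D+2\nu)\delta$. Those in $z_i$ sum to at most $1+(\nu+1)/D+\nu\delta$. Both bounds are at most $1+\varepsilon$, and a dummy's requirement is at most $1/2$.

Suppose that $k$ resources suffice. The private targets force each schedule to be used with probability exactly its weight. The shared targets then force schedules that meet never to be used together. So some $z_i$ is used with probability $1-\lambda\delta$, and no $s_v$ is used in that event. Conditioned on the complementary event, the schedules $s_v$ in use form a random independent set that contains each vertex with probability $1/\lambda$. Hence the fractional chromatic number is at most $\lambda$.

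Conversely, if the fractional chromatic number is at most $\lambda$, such a random independent set exists. Use it with probability $\lambda\delta$, and otherwise use a uniformly random $z_i$. Send the remaining resources to a uniformly random set of distinct dummies. This meets all requirements. □

The negative instances in part 1 show, without any complexity assumption, that the constant in Corollary 1 is sharp for every bundle size $d\ge2$. Part 2 shows that fixed-parameter tractability in $|\Theta|$ fails just above the threshold, unless P = NP.

## 6 Conclusion

Marginal probabilities decide exactly which purchases suffice when the requirements in each schedule sum to at most 1, and no larger constant works. Up to this threshold, the optimal purchase is fixed-parameter tractable in the number of types and admits an additive approximation. This answers both questions of [5] for light instances.

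The main open problem is to construct the lottery in polynomial time for several types throughout the light range. A lottery always exists when (1) is feasible, and by Carathéodory's theorem $|\mathcal T|+1$ assignments suffice, so this is a total search problem. It would also be interesting to know whether Theorem 1 holds when the partition is replaced by an arbitrary matroid.
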